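\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}

\title{Count CASH with One Union Bound:\\ A Short Proof and a Correction for MaxUCB}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MaxUCB is a max $K$-armed bandit method that divides a tuning budget among model classes. The main theorem of Balef, Vernade and Eggensperger bounds its expected number of suboptimal pulls. We show that this theorem is false as printed, already for two uniform arms and the default exploration parameter, and we give a short proof of a corrected version. When the arms have distinct maximal rewards, the printed inequality holds verbatim for all large horizons. In its intended range of exponents it holds for every horizon up to an instance-dependent constant, even with its second term deleted. The proof uses one union bound and no tail estimate for the suboptimal arm. A separate argument gives a version with universal constants, which loses an unavoidable factor of order at most $\sqrt{\log T}$.
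\end{abstract}

\section{Introduction}
\label{sec:intro}

An automated machine learning system has to decide both which model class to use and how to configure it. This task is called Combined Algorithm Selection and Hyperparameter optimization (CASH). One approach treats each model class as a bandit arm and each tuning step as a pull. Only the best configuration is kept, so this is a Max $K$-Armed Bandit (MKB) problem \citep{cicirello}.

For this setting, \citet{balef} introduced MaxUCB. Their Theorem~4.2 asserts that the expected number of pulls of a suboptimal arm $i$ in $T$ rounds satisfies
\begin{equation}
N_i(T)\le \frac{T^{1-\beta}}{1-\beta}+2\alpha\sqrt{U_iT}\log T,
\qquad \beta=2L\alpha\sqrt{\Delta_i}.
\label{eq:printed}
\end{equation}
Here $\alpha$ is the exploration parameter, $\Delta_i$ is the suboptimality gap, and $L$ and $U_i$ are tail constants of the optimal arm and of arm $i$.

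Inequality \eqref{eq:printed} cannot be proved for every horizon, because it is false. It plainly needs care for $\beta\ge1$, where the first term is undefined or negative. However, it also fails for two uniform arms with $\beta\approx0.1$ (Proposition~\ref{prop:counter}).

\textbf{Our main contribution is a short, self-contained proof of \eqref{eq:printed} in corrected form} (Theorem~\ref{thm:main}). For distinct maximal rewards, we prove it verbatim for large $T$, and up to a constant for all $T$ with $\beta<1$. We keep the original algorithm, gap and exponent. The whole proof consists of Lemma~\ref{lem:union} and Appendices~\ref{app:prop} and~\ref{app:main}, and it also improves the original regret rate (Corollary~\ref{cor:regret}). Independently, Theorem~\ref{thm:uniform} determines how far \eqref{eq:printed} can fail over all instances.

\section{Modelling CASH using Bandits}
\label{sec:model}

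There are $K\ge2$ arms and a horizon $T\ge K$. The $n$-th pull of arm $j$ returns the reward $r_{j,n}$, and we write $M_{j,n}=\max_{s\le n}r_{j,s}$. Let $n_j(t)$ count the pulls of arm $j$ in the first $t$ rounds, and let $N_j(T)=\E[n_j(T)]$. The regret is
\[
R(T)=\max_{j\le K}\E[M_{j,T}]-\E\Big[\max_{j\le K}M_{j,n_j(T)}\Big].
\]

This regret has been studied for other algorithms, for example by \citet{carpentier} and \citet{baudry}. For MaxUCB, the only argument we know is that of \citet[Appendix~B.3]{balef}. It estimates two bad events, one for each arm, and then balances an initial number of pulls against the second estimate. Two of its steps are not justified. It inserts random pull counts into estimates that hold for a fixed sample size, and it applies the upper tail bound at $\E[M_{i,T}]$ instead of at the top of the support.

We keep one idea from that argument: the AM--GM inequality turns the squared bonus into a power of $t$. The rest of our scheme is also classical. A union bound over sample sizes goes back at least to \citet{auer}, and comparing indices with a level below the optimum is standard \citep[Chapter~8]{lattimore}. Closest to our counting step, \citet{david} cap the pulls of a suboptimal arm of their Max-CB algorithm by noting that its observed maximum never exceeds its endpoint. \citet[Appendix~B.4]{balef} also count rounds with a large bonus deterministically, under an additional tail assumption. What we add is the observation that the union bound over all sample sizes costs nothing in the exponent $\beta$.

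\section{Tail Analysis of the Rewards}
\label{sec:tails}

\textbf{Preliminaries.} We label the optimal arm $1$ and use the reward model of \citet{balef}.

\begin{definition}
The \emph{suboptimality gap} of arm $i$ is $\Delta_i=\Delta_i(T)=\E[M_{1,T}]-\E[M_{i,T}]$. Whenever $\Delta_i\ge0$, we write $\beta=2L\alpha\sqrt{\Delta_i}$.
\end{definition}

\begin{assumption}
\label{ass}
The arms are independent. The rewards of arm $j$ are i.i.d.\ with continuous survival function $G_j(x)=P(r_{j,1}\ge x)$, and their support has finite endpoints $a_j<b_j$. There are constants $L>0$ and $U_i<\infty$, $i\ne1$, such that
\[
G_1(b_1-\epsilon)\ge L\epsilon\quad(0<\epsilon<b_1-a_1),
\qquad
G_i(b_i-\epsilon)\le U_i\epsilon\quad(0<\epsilon<b_i-a_i).
\]
\end{assumption}

This assumption is in force throughout. Its two inequalities simply define the constants in \eqref{eq:printed}. Excluding $L=0$ loses nothing, since the right-hand side of \eqref{eq:printed} is then at least $T$. Continuity gives $U_i(b_i-a_i)\ge1$. Hence $U_i>0$, and for every $\epsilon\ge0$,
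\begin{equation}
P(r_{1,1}<b_1-\epsilon)\le(1-L\epsilon)_+,
\qquad
P(r_{i,1}\ge b_i-\epsilon)\le U_i\epsilon.
\label{eq:tails}
\end{equation}
Integrating the $n$-th power of the first bound gives
\begin{equation}
b_1-\E[M_{1,n}]\le\frac1{L(n+1)}.
\label{eq:deficit}
\end{equation}

\textbf{The endpoints determine the gap in the long run.} By monotone convergence, $\E[M_{j,T}]\to b_j$. Therefore
\[
\Delta_i(T)\longrightarrow\delta_i:=b_1-b_i .
\]
\citet[Section~3]{balef} take the arms to have different maximal values. In that case the arm with the largest endpoint is optimal for all large $T$, and $\delta_i>0$ for $i\ne1$. We assume this in Section~\ref{sec:maxucb}. Theorem~\ref{thm:uniform} does not need it.

\section{MaxUCB}
\label{sec:maxucb}

\textbf{Description of MaxUCB.} Fix $\alpha\ge0$ and define the index
\[
B_j(n,t)=M_{j,n}+\Big(\frac{\alpha\log t}{n}\Big)^2 .
\]
The algorithm first pulls every arm once. In each round $t>K$, it pulls an arm $j$ that maximizes $B_j(n_j(t-1),t)$, with ties broken arbitrarily.

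\textbf{Analysis of MaxUCB.} Consider a level $b_1-d$ strictly between $b_i$ and $b_1$. After $O(\log T)$ pulls, the index of arm $i$ is below this level with certainty. Any further pull requires the index of arm $1$ to be below it too, so only one event has to be estimated.

\begin{proposition}
\label{prop:explicit}
Let $0<d<\delta_i$ and $\gamma=2L\alpha\sqrt{d+Ld^2}$. For all $\alpha\ge0$ and $T\ge K$,
\begin{equation}
N_i(T)\le1+\frac{\alpha\log T}{\sqrt{\delta_i-d}}+\frac{2}{(Ld)^2}\sum_{t=1}^Tt^{-\gamma}.
\label{eq:explicit}
\end{equation}
\end{proposition}

The proof (Appendix~\ref{app:prop}) uses $1-x\le e^{-x-x^2/2}$ in place of $1-x\le e^{-x}$. The quadratic term makes the union bound over sample sizes converge. It also adds $Ld^2$ under the square root, which lets us take $d<\delta_i$ without lowering the exponent. This gives the main result.

\begin{theorem}
\label{thm:main}
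Let $i$ be an arm with $b_i<b_1$.
\begin{enumerate}
\item[(a)] There is a constant $C_i$, depending only on $L$ and the distributions of arms $1$ and $i$, such that for all $\alpha\ge0$ and $T\ge K$ with $\Delta_i\ge0$ and $\beta<1$,
\[
N_i(T)\le C_i\,\frac{T^{1-\beta}}{1-\beta}.
\]
\item[(b)] For each $\alpha\ge0$ with $2L\alpha\sqrt{\delta_i}\ne1$, inequality \eqref{eq:printed} holds exactly as printed for all sufficiently large $T$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The single value of $\alpha$ excluded in (b) is the one for which $\beta$ tends to the pole of \eqref{eq:printed}. Part (a) shows that the term $2\alpha\sqrt{U_iT}\log T$ is not needed for the rate. Removing it also improves the regret.

\begin{corollary}
\label{cor:regret}
Fix an instance with $\delta=\min_{i\ne1}\delta_i>0$. Then
\[
R(T)=O\big(T^{-1/2}\big)\quad\text{for}\quad
\alpha=\frac{1}{4L\sqrt{\min_{i\ne1}\Delta_i}}\Big(1-\frac{2\log\log T}{\log T}\Big),
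\]
and $R(T)=O(\log T/T)$ for every fixed $\alpha\ge1/(2L\sqrt\delta)$.
\end{corollary}

The first tuning is that of \citet[Corollary~4.3]{balef}, who state the rate $\log T/\sqrt T$ for it. The proof is in Appendix~\ref{app:regret}.

\section{Performance on Uniform Arms}
\label{sec:uniform}

We now show that the correction is necessary. The examples use the default value $\alpha=1/2$. A uniform distribution on an interval of length $w$ has both tail constants equal to $1/w$.

\textbf{Does the printed bound hold at every horizon?} It does not. The optimal arm can be abandoned at several different sample sizes, and the first term of \eqref{eq:printed} accounts for only one. Two sample sizes suffice to exceed it (proof in Appendix~\ref{app:counter}).

\begin{proposition}
\label{prop:counter}
Let $K=2$, let arm $1$ be uniform on $[0,1]$, and let arm $2$ be uniform on $[0.99,\,0.99+10^{-6}]$. For $\alpha=1/2$ and $T=\lfloor e^{40}\rfloor$, the right-hand side of \eqref{eq:printed} is less than $0.021\,T$, whereas $N_2(T)>0.022\,T$. The same holds if $\Delta_2$ is replaced by $\delta_2$.
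\end{proposition}

\textbf{What is the price of universal constants?} The constant and the threshold on $T$ in Theorem~\ref{thm:main} depend on the instance. The next result is explicit, covers every horizon, and assumes nothing about the order of the endpoints (proof in Appendix~\ref{app:extension}).

\begin{theorem}
\label{thm:uniform}
Let $\Delta_i\ge0$ and $\beta<1$. Put $\eta_i=b_i-\E[M_{i,T}]$ and $\kappa=T^{2L\alpha\sqrt{\eta_i}}$. Then
\begin{equation}
N_i(T)\le\kappa\Big(2+\sqrt{2\pi\beta\log T}\Big)\frac{T^{1-\beta}}{1-\beta}+2\alpha\sqrt{U_iT}\log T.
\label{eq:uniform}
\end{equation}
If $\delta_i>0$ and $\beta$ is defined with $\delta_i$ in place of $\Delta_i$, then \eqref{eq:uniform} holds with $\kappa=1$.

Conversely, there is a sequence of horizons and pairs of uniform arms, with $\alpha=1/2$, $\beta\to0$, $\kappa\to1$ and $\beta\log T\to\infty$, along which $N_2(T)$ is at least $0.06\sqrt{\beta\log T}$ times the right-hand side of \eqref{eq:printed}.
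\end{theorem}

The factor $\kappa$ only converts between the two gaps. If arm $i$ also has a lower tail constant $L_i>0$, then $\eta_i\le1/(L_iT)$ as in \eqref{eq:deficit}, so $\log\kappa\le2L\alpha\log T/\sqrt{L_iT}$.

\section{Conclusions, Discussions and Future Work}

The rate claimed for MaxUCB follows from a deterministic count and one union bound. The exact inequality holds eventually on a fixed instance with distinct endpoints, but it can fail by an unbounded factor when the instance varies with the horizon.

\textbf{Limitations.} We prove corrected forms of the original theorem, since its literal form is false. Our counterexamples have very long horizons and say nothing against the experiments of \citet{balef}. The constant $C_i$ is not optimized and is large when $L\delta_i$ is small.

\textbf{Future Directions.} The proof of Proposition~\ref{prop:explicit} uses nothing about arm $i$ except that its rewards are at most $b_i$. It therefore covers suboptimal arms whose rewards drift during tuning. It would be useful to have a realistic condition that also allows the optimal arm to drift.

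\appendix

\section{Preliminaries}

For $d>0$ and $t\ge1$, define the event
\[
E_t=\{B_1(n,t)<b_1-d\text{ for some }n\ge1\}.
\]
It depends only on the reward sequence of arm $1$, and not on the choices of the algorithm.

\begin{lemma}
\label{lem:union}
With $\gamma=2L\alpha\sqrt{d+Ld^2}$, we have $P(E_t)\le2(Ld)^{-2}\,t^{-\gamma}$.
\end{lemma}

\begin{proof}
Fix $n$, and put $p=Ld$, $q=L(\alpha\log t/n)^2$ and $x=p+q$. Dropping $q^2/2$ and applying AM--GM gives
\[
x+\frac{x^2}{2}\ \ge\ \frac{p^2}{2}+p+(1+p)q\ \ge\ \frac{p^2}{2}+2\sqrt{p(1+p)q}\ =\ \frac{p^2}{2}+\frac{\gamma\log t}{n}.
\]
By \eqref{eq:tails} and $(1-x)_+\le e^{-x-x^2/2}$,
\[
P\big(B_1(n,t)<b_1-d\big)\le(1-x)_+^n\le t^{-\gamma}e^{-np^2/2}.
\]
Now sum over $n$, using $\sum_{n\ge1}e^{-np^2/2}\le2/p^2$.
\end{proof}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:explicit}}
\label{app:prop}

\begin{proof}
Suppose that arm $i$ is pulled in a round $t>K$ after $n\ge1$ earlier pulls, and that $E_t$ does not occur. Then
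\[
b_i+\Big(\frac{\alpha\log T}{n}\Big)^2\ge B_i(n,t)\ge B_1(n_1(t-1),t)\ge b_1-d,
\]
so $n\le\alpha\log T/\sqrt{\delta_i-d}$. Each value of $n$ belongs to at most one pull. Including the initial pull, we get
\[
n_i(T)\le1+\frac{\alpha\log T}{\sqrt{\delta_i-d}}+\sum_{t=K+1}^T\mathbf 1\{E_t\}.
\]
Take expectations and apply Lemma~\ref{lem:union}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Choose $d>0$ with $d<\delta_i<d+Ld^2$. Since $\Delta_i(T)\to\delta_i$, there is $T_1$ such that $d\le\Delta_i(T)\le d+Ld^2$ for all $T\ge T_1$.

(a) For $0\le\beta<1$ we have
\begin{equation}
H:=\frac{T^{1-\beta}}{1-\beta}\ge\sum_{t=1}^Tt^{-\beta}\ge\max\{1,\log T\}.
\label{eq:H}
\end{equation}
If $T<T_1$, then $N_i(T)\le T_1H$. If $T\ge T_1$, then $\gamma\ge\beta$ and $\alpha<1/(2L\sqrt d)$, so \eqref{eq:explicit} gives
\[
N_i(T)\le\Big(1+\frac{1}{2L\sqrt{d(\delta_i-d)}}+\frac{2}{(Ld)^2}\Big)H .
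\]

(b) For $\alpha=0$, inequality \eqref{eq:printed} reads $N_i(T)\le T$. For $\alpha>0$, we have $\beta\to\beta_\infty:=2L\alpha\sqrt{\delta_i}<\gamma$, and \eqref{eq:explicit} gives $N_i(T)=O(\log T+T^{1-\gamma})$. If $\beta_\infty<1$, this is $o(T^{1-\beta})$, so the first term of \eqref{eq:printed} eventually exceeds it. If $\beta_\infty>1$, it is $O(\log T)$, while the right-hand side of \eqref{eq:printed} equals $2\alpha\sqrt{U_iT}\log T-o(1)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:regret}}
\label{app:regret}

\begin{proof}
We have $R(T)\le\E[b_1-M_{1,n_1(T)}]$. By \eqref{eq:deficit} with $n=\lceil T/2\rceil$, the event $n_1(T)\ge T/2$ contributes at most $2/(LT)$. Its complement has probability at most $\frac2T\sum_{i\ne1}N_i(T)$ by Markov's inequality, and $b_1-M_{1,n_1(T)}\le1/L$ almost surely by \eqref{eq:tails}. Thus
\[
R(T)\le\frac{2}{LT}\Big(1+\sum_{i\ne1}N_i(T)\Big).
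\]
For each $i\ne1$, apply \eqref{eq:explicit} with $d$ chosen as in Appendix~\ref{app:main}. The first tuning converges to $1/(4L\sqrt\delta)$, so eventually $\gamma>1/2$ and $N_i(T)=O(\sqrt T)$. For the second, $\gamma>1$ and $N_i(T)=O(\log T)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}
\label{app:counter}

\begin{proof}
Here $L=1$, $U_2=10^6$, $\delta_2=0.01-10^{-6}$ and $\Delta_2=(1-10^{-6})\frac{T}{T+1}-0.99$. With either gap, $0.0999<\beta<0.1$. The right-hand side of \eqref{eq:printed}, divided by $T$, is therefore at most
\[
\frac{e^{-3.99}}{0.9}+\frac{4\cdot10^4}{\sqrt T}<0.0206+0.0001<0.021 .
\]

The index of arm $2$ always exceeds $0.99$. Up to round $T$, the bonus after $n$ pulls is at most $(20/n)^2$, which equals $0.04$ for $n=100$ and $0.01$ for $n=200$. So arm $1$ never receives a $101$st pull on $A=\{M_{1,100}\le0.95\}$, and it never receives a $201$st pull on $A'=\{M_{1,200}\le0.98\}$. Finally,
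\[
P(A\cup A')=0.98^{200}+0.95^{100}\big(1-0.98^{100}\big)>0.0175+0.0051=0.0226 .
\]
Hence $N_2(T)\ge0.0226\,(T-200)>0.022\,T$.
\end{proof}

\subsection{Extension: Proof of Theorem~\ref{thm:uniform}}
\label{app:extension}

Nothing above depends on this subsection. We refine Lemma~\ref{lem:union} by counting only the last sample size at which the index is too low. This last-exit device is classical for partial maxima; see \citet{bn}.

\begin{lemma}
\label{lem:last}
For $d>0$ and $z=2L\alpha\sqrt d\,\log t$, we have $P(E_t)\le(2+\sqrt{2\pi z})\,e^{-z}$.
\end{lemma}

\begin{proof}
By \eqref{eq:tails} and quantile coupling, we may assume that $L(b_1-r_{1,s})\le Z_s$ for i.i.d.\ standard exponential variables $Z_s$. Put
\[
h=\alpha\log t,\qquad x_n=L(d+h^2/n^2),\qquad A_n=\Big\{\min_{s\le n}Z_s>x_n\Big\}.
\]
Then $E_t\subseteq\bigcup_nA_n$. Since $x_n\ge Ld>0$, almost surely only finitely many $A_n$ occur. If $A_n$ is the last one, then $Z_{n+1}\le x_{n+1}$, because $x_{n+1}\le x_n$. Hence
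\[
P(E_t)\le\sum_{n\ge1}e^{-nx_n}\int_0^{x_{n+1}}e^{-v}\,dv .
\]
Let $u_n=L(nd-h^2/n)$ and $\phi(u)=\sqrt{u^2+z^2}$. Then $\phi(u_n)=nx_n$ and $u_{n+1}-u_n\ge x_{n+1}$. As $\phi$ is $1$-Lipschitz, the $n$-th summand is at most $\int_{u_n}^{u_{n+1}}e^{-\phi(u)}\,du$. The set $\{\phi\le z+w\}$ has length $2\sqrt{w^2+2zw}\le2w+2\sqrt{2zw}$, so
\[
P(E_t)\le\int_{\mathbb R}e^{-\phi(u)}\,du
=2e^{-z}\int_0^\infty\sqrt{w^2+2zw}\;e^{-w}\,dw
\le(2+\sqrt{2\pi z})\,e^{-z}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound]
Set $d=\Delta_i-\eta_i=\E[M_{1,T}]-b_i$, so that $b_1-d\ge b_i$. If $d\le0$, then $\kappa\ge T^\beta$ and \eqref{eq:uniform} follows from $N_i(T)\le T$.

Suppose $d>0$. Outside $E_t$, a pull of arm $i$ in round $t>K$ after $n$ earlier pulls forces $B_i(n,T)\ge b_i$. Therefore
\[
N_i(T)\le1+\sum_{t=2}^TP(E_t)+\sum_{n=1}^TP\big(B_i(n,T)\ge b_i\big).
\]
Since $\sqrt{\Delta_i}-\sqrt{\eta_i}\le\sqrt d\le\sqrt{\Delta_i}$, Lemma~\ref{lem:last} gives $P(E_t)\le\kappa(2+\sqrt{2\pi\beta\log T})\,t^{-\beta}$. This bound exceeds $1$ at $t=1$, so it also covers the initial pull. Summing with \eqref{eq:H} yields the first term of \eqref{eq:uniform}. By \eqref{eq:tails} and a union bound over the $n$ rewards,
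\[
P\big(B_i(n,T)\ge b_i\big)\le\min\Big\{1,\frac{U_i\alpha^2\log^2T}{n}\Big\}\le\alpha\sqrt{\frac{U_i}{n}}\,\log T .
\]
Since $\sum_{n\le T}n^{-1/2}\le2\sqrt T$, this yields the second term. For the version with $\delta_i$, run the same argument with $d=\delta_i$.
\end{proof}

\begin{proof}[Proof of the lower bound]
For a large integer $k$, put $m=16k^2$ and $T=\lfloor e^{8k^3}\rfloor$. Let arm $1$ be uniform on $[0,1]$ and arm $2$ uniform on $[1-\frac1m,\,1-\frac1m+T^{-1/2}]$. Then $L=1$, $U_2=\sqrt T$, $\eta_2\le T^{-1/2}$ and $\Delta_2=\frac1m-O(T^{-1/2})$. As $k\to\infty$, we get $\beta\to0$, $\kappa\to1$ and $\beta\log T=2k^2+o(1)$. The right-hand side of \eqref{eq:printed} is thus $(1+o(1))\,Te^{-2k^2}$.

For the $k$ integers $j$ with $k^2<j\le k^2+k$, define
\[
y_j=\frac{1+k^4/j^2}{m}\in\Big[\frac1m,\frac2m\Big],
\qquad D_j=\{M_{1,jm}\le1-y_j\}.
\]
On $D_j$ we have $B_1(jm,t)\le1-\frac1m$ for all $t\le T$, so arm $1$ is pulled at most $jm\le32k^4$ times. Moreover,
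\[
jm\,y_j=2k^2+\frac{(j-k^2)^2}{j}\le2k^2+1,
\qquad jm\,y_j^2\le\frac{4j}{m}\le\frac12 .
\]
Using $1-y\ge e^{-y-y^2}$ on $[0,\frac12]$, we obtain $P(D_j)\ge e^{-2k^2-3/2}$. For $l>j$,
\[
P(D_l\mid D_j)\le\Big(1-\frac1m\Big)^{(l-j)m}\le e^{-(l-j)},
\]
and these bounds sum over $l$ to less than $0.6$. Bonferroni's inequality gives
\[
P\Big(\bigcup_jD_j\Big)\ge0.4\,k\,e^{-2k^2-3/2}>0.089\,k\,e^{-2k^2}.
\]
Hence $N_2(T)\ge0.089\,k\,(T-32k^4)\,e^{-2k^2}$. Since $k=(1+o(1))\sqrt{\beta\log T/2}$ and $0.089/\sqrt2>0.06$, the claim holds for all large $k$.
\end{proof}

\end{document}
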